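# On the Exact Degree of Convex Combinations of Local Constant Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A local constant line joins two Nadaraya–Watson estimates. We place each estimate at its centre of mass and, more generally, fit polynomials of degree $p$ through $p+1$ consecutive estimates. We ask which polynomials a convex combination of such fits can estimate without bias on a given finite design, at a target that is not a design point. For a strictly (extended) totally positive kernel, degree $2p+2$ is never reached, however many fits are used and however their centres and weights depend on the design. For the Gaussian kernel, degree $2p+1$ is reached on every design with $p+1$ points on each side of the target. This can be done with $2p+2$ local constant estimates, or with $p+1$ skewed local polynomial fits chosen by an analogue of Gauss quadrature. For the Gaussian kernel and a design density that is continuous and positive at the target, the best order of bias in this class is $h^{2p+2}$.

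*Keywords*: Bias; Convex combination; Local polynomial regression; Sparse design; Total positivity.

## 1. Introduction

Convex combinations offer a way to reduce bias while using only fits of low degree. Choi and Hall (1998) averaged three local linear fits with different centres and obtained bias of order $h^4$, where $h$ is the bandwidth. Related constructions appear in Cheng et al. (2000) and Nishida (2017). He and Huang (2009) averaged over a continuum of centres, and Huang and Chan (2014) and Ma (2018) studied such averages in higher degree. These bias reductions are asymptotic. The coefficient of $h^4$ in Choi and Hall's expansion, for instance, involves two derivatives of the design density.

Mun and Kim (2006) replaced each off-centre local linear fit by a *local constant line*, drawn through two neighbouring Nadaraya–Watson estimates. Their motive was sparse data, for which an asymptotic expansion says little. This suggests a question. On a fixed design, however sparse, how much bias can a convex combination of such lines remove exactly? Would more lines, or centres and weights adapted to the design, remove more?

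Two special cases of the positive direction are known. A single local constant estimate can be shifted so that it reproduces straight lines (Müller and Song, 1993; Mammen and Marron, 1997). When there is no smoothing, a Lagrange interpolant is a convex combination of interpolants on consecutive substencils near the middle of its stencil. The latter fact underlies weighted essentially non-oscillatory (WENO) schemes; see Carlini, Ferretti and Russo (2005) and Gerolymos (2011a, 2011b).

In this paper we treat fits of every degree $p$ and every bandwidth. For the Gaussian kernel, at a non-design point with $p+1$ observations on each side, the highest degree that can be reproduced is exactly $2p+1$. For lines this means cubics and never quartics. The main result is the upper bound, which holds for every design, every totally positive kernel in the sense of Section 2, and any number of consecutive fits. We know of no earlier bound of this kind.

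Section 2 defines the class of estimators. The upper bound, two estimators attaining it, and the asymptotic consequences are given in Section 3. Section 4 discusses the assumptions, and the proofs are in the Appendix.

## 2. Basic Concepts and Approaches

Let $X_1<\cdots<X_n$ be the design and let $E(Y_j\mid X)=m(X_j)$. Bias is always conditional on the design, and the target $x$ is not a design point. Fix $p\ge0$ with $n\ge p+1$, and put $D=2p+2$. We write $\mathcal P_k$ for the polynomials of degree at most $k$.

The kernel $K$ is smooth and satisfies

$$\det\big([t_1,\dots,t_a]\,K(u_b-\cdot)\big)_{a,b=1}^k>0\qquad(u_1<\cdots<u_k,\quad t_1\le\cdots\le t_k,\quad k\ge1),\tag{TP}$$

where the brackets denote divided differences. This is extended total positivity in the centre (Karlin, 1968). The Gaussian kernel has this property, and so does the hyperbolic secant kernel, by Cauchy's determinant. With $K_h(u)=h^{-1}K(u/h)$, put

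$$N_tg=\frac{\sum_jK_h(X_j-t)g(X_j)}{\sum_jK_h(X_j-t)} .$$

Regarding the responses as a function $Y$ on the design, $N_tY$ is the local constant estimate with centre $t$.

Mun and Kim (2006) plot $N_tY$ above $t$. For linear $m$, the expansion in their Appendix then gives each term of their estimator the same leading bias

$$h^2m'(x)\frac{f'(x)}{f(x)}\int u^2K(u)\,du,$$

where $f$ is the design density. No convex combination removes this term, so their $h^4$ statement needs a correction when $m'(x)f'(x)\ne0$. Following Müller and Song (1993), we plot $N_tY$ above the centre of mass $N_tu$ instead. The line through two such points is the $q\in\mathcal P_1$ with $N_tq=N_tY$ at both centres.

This description extends to any degree. For a collection $T$ of $k\le n$ centres, the *local constant polynomial* $L_TY$ is the unique element of $\mathcal P_{k-1}$ such that

$$N_t(Y-L_TY)=0\qquad(t\in T).$$

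A centre repeated $r$ times is required to be a zero of order $r$. For the Gaussian kernel and one centre $t$ repeated $p+1$ times, these are the normal equations of local least squares. In that case $L_TY(x)$ is the skewed local polynomial estimator $\hat m_p(x\mid t)$, fitted at $t$ and evaluated at $x$.

We also use the monic polynomial $\pi_T=u^k-L_Tu^k$, a biorthogonal polynomial in the sense of Iserles and Nørsett (1988). When $T$ is $t$ repeated $k$ times we write it as $\pi_k(u;t)$.

Now take centres $t_1\le\cdots\le t_M$, none repeated more than $p+1$ times, and let $T_i=\{t_i,\dots,t_{i+p}\}$. A *consecutive combination of degree $p$* is an estimator

$$\tilde m(x)=\sum_i\lambda_i\,L_{T_i}Y(x),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=1 .$$

The number $M$, the centres and the weights may depend in any way on the design, $x$ and $h$, but not on the responses. For the Gaussian kernel, the class contains every finite convex combination of the $\hat m_p(x\mid t)$, including that of Choi and Hall (1998). To see this, repeat each centre $p+1$ times and give weight zero to the $T_i$ that mix different centres.

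## 3. Estimators and Properties

Let $e_k$ be the bias of $\tilde m(x)$ when $m(u)=(u-x)^k$. Then $e_0=\cdots=e_p=0$.

**Theorem 1.** (Upper bound on every design) *Assume (TP), and let $d=\min_j|X_j-x|$. Every consecutive combination of degree $p$ satisfies*

$$\sum_{k=p+1}^{2p+2}\binom{2p+2}{k}\frac{|e_k|}{d^{\,k}}\ \ge\ 1 .$$

*In particular, none is unbiased for all $m\in\mathcal P_{2p+2}$.*

A dimension count gives no such bound, since $M$ is unrestricted. The obstruction is the sign of the weights. The next theorem gives a way to attain degree $2p+1$.

**Theorem 2.** (Combination of $2p+2$ local constant estimates) *Assume (TP) and $n\ge D$. Let $T=\{t_1<\cdots<t_D\}$. Suppose that all zeros of $\pi_{T_1}$ lie to the left of $x$ and all zeros of $\pi_{T_{p+2}}$ lie to its right. Then there are positive weights, summing to one and not depending on $Y$, such that*

$$\sum_{i=1}^{p+2}\lambda_iL_{T_i}Y(x)=L_TY(x).$$

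*If $m\in C^D(\mathbb R)$, the bias of this estimator is $-\pi_T(x)\,m^{(D)}(\xi)/D!$ for some $\xi$. For the Gaussian kernel, such centres exist whenever $x$ has at least $p+1$ design points on each side.*

For $p=1$, three local constant lines built from four local constant estimates are thus exactly unbiased for cubics.

For the Gaussian kernel there is also a canonical choice of centres, which gives a finite-sample version of Choi and Hall's skewing in every degree. Let $H_k$ be the monic Hermite polynomials for the standard normal distribution.

**Theorem 3.** (Combination of $p+1$ skewed fits) *Let $K$ be the standard normal density, and let $x$ have at least $p+1$ design points on each side.*

*(i) The equation $\pi_{p+1}(x;t)=0$ has exactly $p+1$ solutions $\tau_0<\cdots<\tau_p$. There are unique weights, summing to one, for which*

$$\tilde m_G(x)=\sum_{j=0}^p\lambda_j\,\hat m_p(x\mid\tau_j)$$

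*is unbiased on $\mathcal P_{2p+1}$. These weights are positive.*

*(ii) There is $C>0$, not depending on $m$, such that every $m\in C^D(\mathbb R)$ has $\mathrm{Bias}(\tilde m_G(x))=(-1)^pC\,m^{(D)}(\xi)$ for some $\xi$.*

*(iii) Let the design be an independent sample from a density $f$ that is continuous and positive at $x$, and let $h\to0$ and $nh\to\infty$. Then the $(\tau_j-x)/h$ and the $\lambda_j$ converge in probability to the nodes and weights of the $(p+1)$-point Gauss–Hermite rule. If $m^{(D)}$ is bounded and continuous, then*

$$\mathrm{Bias}(\tilde m_G(x))=\frac{(-1)^p}{2\,(p+1)!}\,m^{(2p+2)}(x)\,h^{2p+2}+o_p(h^{2p+2}).$$

*If the errors are conditionally uncorrelated with bounded variance, the conditional variance is $O_p\{(nh)^{-1}\}$.*

No derivative of $f$ is assumed, and none appears in the bias. For $p=0$, $\tilde m_G$ is the shifted local constant estimator mentioned in Section 1.

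On a dense design $d$ is much smaller than $h$, so Theorem 1 alone does not bound the order of the bias. The last theorem replaces $d$ by a multiple of $h$.

**Theorem 4.** (Best order of bias) *Let $K$ be the standard normal density, and let the design and $h$ be as in Theorem 3(iii). There is $c_p>0$, depending only on $p$, such that with probability tending to one, all consecutive combinations of degree $p$ simultaneously satisfy*

$$\max_{p<k\le2p+2}|e_k|/h^k\ \ge\ c_p .$$

*Hence no choice of centres and weights gives bias $o_p(h^{2p+2})$ for every $m\in\mathcal P_{2p+2}$.*

As an illustration, take $p=1$, the Gaussian kernel, and Mun and Kim's outer centres $x\pm lh$ and $x\pm2lh$. In the setting of Theorem 3(iii), with $u=x+hv$, the moment limits of Section A.5 give

$$h^{-2}\pi_{T_3}\to(v-l)(v-2l)-1,\qquad h^{-4}\pi_T(x)\to4l^4+5l^2+3.$$

So Theorem 2 applies with probability tending to one if $l^2>1/2$. For $l=1$ the three weights tend to $1/3$, and the leading bias is $-m^{(4)}(x)h^4/2$.

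## 4. Concluding Remarks

For the Gaussian kernel and a target with $p+1$ observations on each side, convex combination raises the reproduced degree from $p$ to $2p+1$ and no further. Convexity also ensures that the standard deviation of the combination is at most the largest standard deviation of its components. It does not make those components stable on every sparse design.

Theorem 1 fails if the fits need not be consecutive. Take the Gaussian kernel, $p=1$, $x=0$, and design points and centres at $\pm1,\pm2,\pm3$. As $h\to0$, local constant lines become chords. The pairs $\{-1,1\}$ and $\{-3,3\}$ give $(e_2,e_4)\to(1,1)$ and $(9,81)$. The average of the pairs $\{1,2\}$ and $\{-2,-1\}$ gives $(-2,-14)$. The origin is interior to the triangle with these vertices, and the odd $e_k$ vanish by symmetry. For small $h$, a convex combination of these four lines therefore reproduces $\mathcal P_5$.

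Two matters are left for further research. Compactly supported kernels do not satisfy (TP) and are not covered. When $x$ has at most $p$ observations on one side, Theorem 1 still holds, but we have not determined the exact degree.

## Appendix

Sign changes of a sequence are counted after deleting zeros, and their number is denoted by $\mathrm{SC}$.

### A.1. Blocks and determinants

A *list* consists of some points $y$ to the left of the design, then the centres, then some points $y$ to the right of the design. Each part is in increasing order, and the points $y$ are distinct and may be absent. A *block* is a run of consecutive entries. A block *annihilates* $g$ if $g(y)=0$ at its points $y$ and $N_tg=0$ at its centres, with multiplicity.

For a block $B$ of size $k\le n$, let $W_B(g_1,\dots,g_k)$ be the following determinant. A point $y$ contributes the row $(g_b(y))_b$. The centres contribute the successive divided differences of $t\mapsto\sum_jK_h(X_j-t)g_b(X_j)$. By the Cauchy–Binet formula and (TP),

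$$W_B(g_1,\dots,g_k)=\sum_J\kappa_B(J)\det\big(g_b(u)\big)_{u\in J\cup y(B),\ b\le k},\qquad\kappa_B(J)>0.\tag{1}$$

Here $y(B)$ is the set of points $y$ in $B$, and $J$ ranges over sets of as many design points as $B$ has centres. Rows are in increasing order of $u$. Consequently

$$W_B(w,wu,\dots,wu^{k-1})>0\quad\text{if $w>0$ on the design and at the points $y$.}\tag{2}$$

Write $W_B$ for the value at $w=1$. By (2) there is a unique $L_Bg\in\mathcal P_{k-1}$ such that $B$ annihilates $g-L_Bg$. Let $\Delta_Bg$ be its coefficient of $u^{k-1}$, and let $\pi_B=u^k-L_Bu^k$, with $\pi_\emptyset=1$. By (1), $\Delta_Bg$ is a convex combination of ordinary divided differences of $g$ of order $k-1$.

The next identities are of generalized Neville–Aitken type (Mühlbach, 1978).

**Lemma 1.** *Let $B,B'$ be successive blocks of size $k<n$, with union $U$ and intersection $I$. Then*

$$L_Ug=L_Bg+(\Delta_Ug)\pi_B=L_{B'}g+(\Delta_Ug)\pi_{B'},\tag{3}$$

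$$\pi_B-\pi_{B'}=\gamma\pi_I,\qquad L_{B'}g-L_Bg=\gamma(\Delta_Ug)\pi_I,\qquad\Delta_{B'}-\Delta_B=\gamma\Delta_U,\tag{4}$$

*where $\gamma\ge0$, and $\gamma>0$ unless $U$ is a single repeated centre.*

*Proof.* The polynomial $L_Ug-L_Bg$ lies in $\mathcal P_k$ and is annihilated by $B$, so it is a multiple of $\pi_B$. This and the same argument for $B'$ give (3). Similarly $\pi_B-\pi_{B'}\in\mathcal P_{k-1}$ is annihilated by $I$. This gives (4), with $\gamma=\Delta_{B'}u^k-\Delta_Bu^k$.

For distinct centres, the Desnanot–Jacobi identity gives

$$\gamma=\delta\,\frac{W_UW_I}{W_BW_{B'}}.$$

The factor $\delta$ comes from the divided differences. It is the distance between the two ends of $U$ if both are centres, and is $1$ otherwise. The formula extends to repeated centres by continuity. ∎

Let $c_l$ denote $\Delta_B$ for the block $B$ of size $p+2$ that starts at entry $l$. It vanishes on $\mathcal P_p$.

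**Lemma 2.** *Suppose that no centre is repeated more than $p+2$ times, that $p+2+r\le n$, and that $\Delta_Bg>0$ for every block of size $p+2+r$. If $c_zg=0$ for all $z$ in a set $Z$ of $r$ indices, then for $l\notin Z$ the number $c_lg$ is nonzero and has the sign of $\prod_{z\in Z}(l-z)$.*

*Proof.* Otherwise the elements $i_0<\cdots<i_r$ of $Z\cup\{l\}$ satisfy $(-1)^{r-a}c_{i_a}g\le0$ for all $a$. Then $(-1)^{r-a}(c_{i_a}g-c_{i_{a-1}}g)\le0$ for $a=1,\dots,r$. By (4), some block $B$ of size $p+3$ starting in $[i_{a-1},i_a)$ has $(-1)^{r-a}\Delta_Bg\le0$. This is the same sign pattern with one index fewer. After $r$ steps we reach a block of size $p+2+r$ with $\Delta_Bg\le0$, a contradiction. ∎

The lemma applies to every monic polynomial of degree $p+1+r$, since then $\Delta_Bg=1$. So at most $r$ of the $c_l$ vanish on such a polynomial. It follows that any $r$ of the $c_l$ are linearly independent on $\mathcal P_{p+r}/\mathcal P_p$. Hence for each set $Z$ of $r$ indices there is a monic $g_Z$ of degree $p+1+r$, unique modulo $\mathcal P_p$, with $c_zg_Z=0$ for $z\in Z$. Its signs are given by Lemma 2.

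### A.2. A bound on sign changes

Fix a consecutive combination and $\varrho>0$, and assume $n\ge D+1$. Extend the centres to a list by adding $D$ points $y$ on each side of the design, all outside $[x-\varrho,x+\varrho]$ and on the corresponding side of $x$. Let $L_l$ be the fit on the block of size $p+1$ starting at entry $l$. Give weight zero to the new blocks, and put

$$\Lambda g=\sum_l\lambda_lL_lg(x).$$

Let $B_1,\dots,B_A$ be the blocks of size $D$, in order.

**Lemma 3.** *The sequence $\Lambda\pi_{B_1},\dots,\Lambda\pi_{B_A}$ has at most $2p$ sign changes.*

The proof fixes $p$ arguments one at a time, in the manner of polar forms and knot insertion (Ramshaw, 1989). Each step loses at most two sign changes.

*Proof.* Put $F_lg=L_lg(x)-\Lambda g$. These functionals vanish on $\mathcal P_p$, and by (4)

$$\sum_l\lambda_lF_l=0,\qquad F_{l+1}-F_l=\sigma_lc_l.\tag{5}$$

Here $\sigma_l$ is a positive multiple of $\pi_I(x)$, and $I$ runs through successive blocks of size $p$.

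By the first identity in (4), the differences of the sequence $(\pi_B(x))_{|B|=k}$ are nonpositive multiples of successive terms of $(\pi_I(x))_{|I|=k-1}$. So the number of sign changes grows by at most one from size $k-1$ to size $k$. It is zero for $k=0$, and therefore $\mathrm{SC}(\sigma)\le p$.

Let $S$ be a set of at most $p$ indices of the $c_l$, and let $o_1<o_2<\cdots$ be the other indices. With $r=p+1-|S|$, define

$$R_a=\{o_a,\dots,o_{a+r-1}\},\qquad f_S(a)=F_{o_a}\,g_{S\cup R_a},\qquad a=1,\dots,A.$$

The range of $a$ is the same for every $S$. All integers from $o_a$ to $o_{a+r-1}$ belong to $S\cup R_a$. So by (5), the subscript of $F$ may be replaced by any $l$ with $o_a\le l\le o_{a+r-1}+1$.

*Step 1: the empty set.* The block $B_a$ contains the blocks defining $c_a,\dots,c_{a+p}$ and $L_a$. Thus we may take $g_{R_a}=\pi_{B_a}$, and $L_a\pi_{B_a}=0$. This gives $f_\emptyset(a)=-\Lambda\pi_{B_a}$.

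*Step 2: adding an index.* Let $|S|<p$, so that $r\ge2$, and let $S'=S\cup\{s\}$ with $s=o_q$. We show that

$$\mathrm{SC}(f_S)\le\mathrm{SC}(f_{S'})+2.\tag{6}$$

Let $C$ be a set of $p$ indices, and let $z_1<z_2<z_3$ be indices outside it. By Lemma 2, $c_{z_2}$ has opposite signs on $g_{C\cup\{z_1\}}$ and $g_{C\cup\{z_3\}}$. By uniqueness, $g_{C\cup\{z_2\}}$ is a convex combination of these two polynomials, modulo $\mathcal P_p$. There are now three cases.

- *Left case: $a+r-1<q$.* For $a\ge2$, take $C=S\cup\{o_a,\dots,o_{a+r-2}\}$ and $(z_1,z_2,z_3)=(o_{a-1},o_{a+r-1},s)$, and apply $F_{o_a}$. Then $f_S(a)$ is a convex combination of $f_S(a-1)$ and $f_{S'}(a)$.
- *Middle case: $a\le q\le a+r-1$.* The index sets defining $f_S(a)$ and $f_{S'}(a)$ coincide, and $f_S(a)=f_{S'}(a)$.
- *Right case: $a>q$.* For $a<A$, take $C=S\cup\{o_{a+1},\dots,o_{a+r-1}\}$ and $(z_1,z_2,z_3)=(s,o_a,o_{a+r})$, and apply $F_{o_{a+1}}$. Then $f_S(a)$ is a convex combination of $f_{S'}(a)$ and $f_S(a+1)$.

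Let $f_S$ alternate strictly in sign at $a_0<\cdots<a_\nu$, and let $0<i<\nu$. In the left case, iteration writes $f_S(a_i)$ as a convex combination of $f_S(a_{i-1})$ and the $f_{S'}(b)$ with $a_{i-1}<b\le a_i$. Hence $f_{S'}(b_i)$ has the sign of $f_S(a_i)$ for some $b_i$ in this range. In the right case we likewise find $b_i\in[a_i,a_{i+1})$, and in the middle case we take $b_i=a_i$. The three cases occur in the order left, middle, right, so $b_1<\cdots<b_{\nu-1}$. This proves (6).

*Step 3: a set of size $p$.* Since $\mathrm{SC}(\sigma)\le p$, there are a set $S$ of $p$ indices and $\epsilon=\pm1$ with

$$\epsilon\,\sigma_l\prod_{s\in S}(l-s)\ge0\quad\text{for all }l.$$

Indeed, put in $S$ the index of the last nonzero term before each sign change. Then add the smallest unused index repeatedly until $|S|=p$.

Now $r=1$. Let $z=o_a$ and $g=g_{S\cup\{z\}}$. By Lemma 2 and (5), the increment $\epsilon(F_{l+1}g-F_lg)$ is nonpositive for $l<z$ and nonnegative for $l\ge z$. Therefore

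$$\epsilon f_S(a)=\min_l\epsilon F_lg\le\epsilon\sum_l\lambda_lF_lg=0.$$

This holds for every $a$, so $\mathrm{SC}(f_S)=0$. Applying (6) $p$ times gives $\mathrm{SC}(f_\emptyset)\le2p$. ∎

### A.3. Proof of Theorem 1

Put $E(\varrho)=\sum_{k=p+1}^D\binom Dk|e_k|\varrho^{-k}$. Suppose that $q$ has degree at most $D$ and all its zeros are at distance at least $\varrho$ from $x$. Then $|q^{(k)}(x)|/k!\le\binom Dk\varrho^{-k}|q(x)|$, so

$$|\Lambda q-q(x)|\le E(\varrho)\,|q(x)|.\tag{7}$$

**Lemma 4.** *In the setting of Section A.2, suppose that $W_I(w,wu,\dots,wu^{D-2})\ne0$ for every block $I$ of size $D-1$ and every $w=(u-a)(u-b)$ with $a,b\in[x-\varrho,x+\varrho]$. Then $E(\varrho)\ge1$.*

*Proof.* Join $\pi_{B_1},\dots,\pi_{B_A}$ by a piecewise linear path $q_\theta$. Each $q_\theta$ is monic of degree $D$ and is annihilated by a block of size $D-1$. By (2) it has no positive quadratic factor, so its zeros $r_1(\theta)\ge\cdots\ge r_D(\theta)$ are real. By the hypothesis, at most one of them, counted with multiplicity, lies in $[x-\varrho,x+\varrho]$.

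The first and last blocks consist of points $y$. So the zeros all start below this interval and all end above it.

For $0\le j<D$, let $\theta_j$ be the first time at which $r_{j+1}=x-\varrho$, and let $\theta_D$ be the end of the path. For $j\ge1$ we have $r_j(\theta_j)>x+\varrho$, and hence $\theta_0<\cdots<\theta_D$. At $\theta_j$, all zeros are at distance at least $\varrho$ from $x$, and exactly $j$ of them exceed $x$.

If $E(\varrho)<1$, then by (7) $\Lambda q_{\theta_j}$ has sign $(-1)^j$. Since $\Lambda q_\theta$ is piecewise linear, the sequence $\Lambda\pi_{B_a}$ then has at least $D=2p+2$ sign changes. This contradicts Lemma 3. ∎

If $n\ge D+1$, then (2) gives the hypothesis of Lemma 4 for every $\varrho<d$, and we let $\varrho\uparrow d$. If $n\le D$, apply (7) with $\varrho=d$ to $q=\prod_j(u-X_j)$, for which $\Lambda q=0$. In both cases $E(d)\ge1$. ∎

### A.4. Proof of Theorem 2

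Here the list consists of the centres only. Let $B\subset U$ be blocks of sizes $k$ and $k+1$. Every real combination of $\pi_B$ and $\pi_U$ is annihilated by $B$ and has degree at most $k+1$. By (2), every nonzero such combination has only real zeros. The theorem of Obreschkoff (1963) says that two polynomials with this property have weakly interlacing zeros. So enlarging a block by one centre raises the number of zeros to the left of $x$ by $0$ or $1$, and likewise on the right.

Let $B=\{t_i,\dots,t_{i+k-1}\}$ with $k\ge p+1$. Adding $i-1$ centres gives a block containing $T_1$, so $\pi_B$ has at least $p+2-i$ zeros to the left of $x$. In the same way it has at least $i+k-p-2$ zeros to the right. These numbers add up to $k$, so both are exact.

Thus $\pi_B(x)$ and $\pi_{B'}(x)$ have opposite signs for successive blocks of size $k$. By (3), for their union $U$,

$$L_Ug(x)=\frac{\pi_{B'}(x)L_Bg(x)-\pi_B(x)L_{B'}g(x)}{\pi_{B'}(x)-\pi_B(x)}$$

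is a convex combination with positive weights. Descending from $k=D-1$ to $k=p+1$ gives the $\lambda_i$.

For the bias, write $L_Tg(x)=\sum_ia_iN_{t_i}g$. With $I=T_1\setminus\{t_1\}$ and $I'=T_{p+2}\setminus\{t_D\}$,

$$a_1=\lambda_1\frac{\pi_I(x)}{N_{t_1}\pi_I},\qquad a_D=\lambda_{p+2}\frac{\pi_{I'}(x)}{N_{t_D}\pi_{I'}}.$$

By interlacing, $\pi_I(x)>0$ and $\pi_{I'}(x)$ has sign $(-1)^p$. By (2), $N_{t_1}\pi_I$ has sign $(-1)^p$ and $N_{t_D}\pi_{I'}>0$. Hence $a_1a_D>0$, and $\mathrm{SC}(a)\le D-2$.

Multiplication by a totally positive matrix does not increase the number of sign changes (Karlin, 1968, Chapter 5). So the coefficients of the $g(X_j)$ in $L_Tg(x)$ have at most $D-2$ sign changes. The nonzero signed measure $\mu(g)=L_Tg(x)-g(x)$ therefore has at most $D$.

Let $\omega$ be a monic polynomial with one zero in each gap where $\mu$ changes sign. Then $\omega\mu$ has constant sign. Since $\mu$ vanishes on $\mathcal P_{D-1}$, the degree of $\omega$ is $D$. Subtracting from $m$ its interpolant at the zeros of $\omega$, and using the mean value theorem, gives $\mu(m)=\mu(\omega)m^{(D)}(\xi)/D!$. Finally $\mu(\omega)=\mu(\pi_T)=-\pi_T(x)$.

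It remains to find centres for the Gaussian kernel. By (1), $\pi_B$ is the average of the polynomials $\prod_{X_j\in J}(u-X_j)$, with weights proportional to $\kappa_B(J)$ times the Vandermonde determinant of $J$. Shifting all centres of $B$ by $s$ multiplies these weights by $\exp(s\sum_JX_j/h^2)$, up to a common factor. For $|B|=p+1$ it follows that

$$\pi_B\to\prod_{j\le p+1}(u-X_j)\quad(s\to-\infty),\qquad\pi_B\to\prod_{j\ge n-p}(u-X_j)\quad(s\to\infty).\tag{8}$$

So it suffices to move $T_1$ far enough to the left and $T_{p+2}$ far enough to the right. ∎

### A.5. Proof of Theorem 3

*(i)* The $\pi_k(\cdot;t)$ are the monic orthogonal polynomials for

$$\langle g_1,g_2\rangle_t=\sum_jg_1(X_j)g_2(X_j)e^{tX_j/h^2}.$$

Differentiating the orthogonality relations gives

$$h^2\partial_t\pi_{p+1}=-\beta\pi_p,\qquad\beta=\|\pi_{p+1}\|_t^2/\|\pi_p\|_t^2>0.$$

The zeros of $\pi_p$ and $\pi_{p+1}$ interlace strictly (Szegő, 1975), so each zero of $\pi_{p+1}$ is strictly increasing in $t$. By (8), each crosses $x$ exactly once. This gives $\tau_0<\cdots<\tau_p$. At $\tau_j$, the point $x$ is the $(j+1)$-th largest zero, so $\pi_p(x;\tau_j)$ has sign $(-1)^j$.

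Write $m(u)=m(x)+(u-x)G(u)$. By the Christoffel–Darboux formula, the bias of $\hat m_p(x\mid t)$ is

$$\frac{\pi_p(x;t)\langle G,\pi_{p+1}\rangle_t-\pi_{p+1}(x;t)\langle G,\pi_p\rangle_t}{\|\pi_p\|_t^2}.\tag{9}$$

Consider the list in which each $\tau_j$ is repeated $p+2$ times. Let $\tilde c_j$ be the functional $c_l$ whose block consists of the copies of $\tau_j$. Then $\tilde c_jG=\langle G,\pi_{p+1}\rangle_{\tau_j}/\|\pi_{p+1}\|_{\tau_j}^2$. At $t=\tau_j$, (9) therefore equals $\alpha_j\tilde c_jG$, where $\alpha_j=\beta\pi_p(x;\tau_j)$ has sign $(-1)^j$.

Any $p$ of the $\tilde c_j$ are independent on the $p$-dimensional space $\mathcal P_{2p}/\mathcal P_p$. So there is a relation $\sum_jb_j\tilde c_j=0$ on $\mathcal P_{2p}$, unique up to scale, with all $b_j\ne0$. Apply it to $g_Z$, where $Z$ contains the indices of all these functionals except $\tilde c_j$ and $\tilde c_{j+1}$. By Lemma 2 the two remaining values have the same sign, so $b_jb_{j+1}<0$. Normalize so that $b_j$ has sign $(-1)^j$.

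Unbiasedness on $\mathcal P_{2p+1}$ is equivalent to $\lambda_j$ being proportional to $b_j/\alpha_j$. These ratios are positive, which proves (i).

*(ii)* Suppose first that $m^{(D)}>0$ on $[X_1,X_n]$. The divided differences of $G$ of order $2p+1$ on the design are divided differences of $m$ of order $D$, so they are positive. Hence Lemma 2 applies to $G$ with $r=p$.

Subtract from $G$ an element of $\mathcal P_{2p}$ so that $\tilde c_0G=\cdots=\tilde c_{p-1}G=0$. This changes neither the bias nor the hypothesis of the lemma. Then $\tilde c_pG>0$, so the bias has sign $(-1)^p$.

Let $(-1)^pC$ be the bias for $u^D/D!$. Apply the conclusion just proved to $m-au^D/D!$ and to $bu^D/D!-m$, where $a<\min m^{(D)}$ and $b>\max m^{(D)}$ on $[X_1,X_n]$. The intermediate value theorem then gives (ii).

*(iii)* Put $v_j=(X_j-x)/h$. For continuous $\psi$ with $|\psi(v)|=O(e^{-v^2/4})$, a mean and variance calculation gives

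$$(nh)^{-1}\sum_j\psi(v_j)\to f(x)\int\psi(v)\,dv\quad\text{in probability}.$$

In particular the moments $(nh)^{-1}\sum_jv_j^kK(v_j-s)$ converge. Their derivatives in $s$ are $O_p(1)$ uniformly on compact sets, so the convergence is locally uniform in $s$. Hence $h^{-k}\pi_k(x+hv;x+hs)\to H_k(v-s)$, and $(\tau_j-x)/h$ tends to the zero $z_j$ of $H_{p+1}$.

Let $\zeta$ be standard normal. By (9), for $m(x+hv)=vG(v)$ with $G$ a polynomial, the bias of the $j$-th fit tends to

$$(-1)^pH_p(z_j)\,E\,G^{(p+1)}(z_j+\zeta)/p!.$$

Every limit point of the weights therefore satisfies $\sum_j\lambda_j=1$ and $\sum_j\lambda_jH_p(z_j)q(z_j)=0$ for all $q$ of degree less than $p$. The Gauss–Hermite weights are the only solution. They also satisfy $\sum_j\lambda_jH_p(z_j)z_j^p=p!$. Taking $G=v^{2p+1}$ gives

$$e_D/h^D\to(-1)^p(2p+1)!/p!.$$

Finally, the coefficient of $Y_j$ in $\tilde m_G(x)$ is at most $O_p(1)(nh)^{-1}e^{-v_j^2/4}$ in absolute value, uniformly in $j$. This gives the variance bound. It also shows that the Taylor remainder of $m$ after degree $D$ contributes $o_p(h^D)$. Thus the bias is $e_Dm^{(D)}(x)/D!+o_p(h^D)$, as stated. ∎

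### A.6. Proof of Theorem 4

We verify the hypothesis of Lemma 4 for $\varrho=\varepsilon h$, where $\varepsilon\le1/16$ will depend only on $p$. We work in the variable $v=(u-x)/h$.

Borwein and Erdélyi (2000, Theorem 1 with $s=1/2$) proved the following. If $\psi(v)=a_0+\sum_{i=1}^Na_ie^{s_iv}$ has real coefficients and exponents, and $|\psi|\le1$ on a subset of $[-1,1]$ of measure at least $3/2$, then $|\psi(0)|\le e^{cN}$ for an absolute constant $c$.

By translation and a limit, this extends to $\psi=\sum_iP_i(v)e^{s_iv}$ with real polynomials $P_i$ and $\sum_i(1+\deg P_i)\le N$. We take $N=(D-1)^2$ and $C_1=2e^{cN}$. If $\psi(v_0)\ne0$ and $|v_0|\le\varepsilon$, it follows that the set

$$\Omega=\{v:\ 1/8\le|v|\le2,\quad|\psi(v)|>|\psi(v_0)|/C_1\}$$

has measure at least $1/4$. A nonconstant $\psi$ takes each value at most $N$ times, so $\Omega$ is a union of a number of intervals bounded in terms of $p$.

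The number of $v_j$ in an interval, divided by $nhf(x)$, converges in probability to the length of the interval. By monotonicity, this is uniform over subintervals of $[-2,2]$. So with probability tending to one, every such $\Omega$ contains at least $nhf(x)/8$ design points, and $[-\varepsilon,\varepsilon]$ contains at most $3\varepsilon nhf(x)$. We work on this event, which does not involve the centres or the weights.

Let $I$ be a block of size $D-1$ containing $k$ centres. Let $w=(v-a)(v-b)$ with $a,b\in[-\varepsilon,\varepsilon]$. Since $w>0$ at the points $y$, (1) shows that the determinant in Lemma 4 is a positive multiple of

$$\sum_{j_1,\dots,j_k}\rho(v_{j_1},\dots,v_{j_k})\prod_{i=1}^kw(v_{j_i}).\tag{10}$$

Here $\rho$ is the determinant in (TP) times the Vandermonde determinant of its arguments together with $y(I)$. It is symmetric, positive at distinct design points, and zero when two arguments coincide. As a function of one argument it equals $e^{-v^2/2}\psi(v)$, with $\psi$ of the form above.

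Write $w=w_+-w_-$. Then $w_-\le\varepsilon^2$, $w_-$ vanishes outside $[-\varepsilon,\varepsilon]$, and $w_+\ge1/256$ on $\Omega$. Fix all arguments of $\rho$ but one at design points, and let $v_0$ maximize $|\psi|$ on $[-\varepsilon,\varepsilon]$. Summing over the free argument gives

$$\sum\rho\,w_-\le3\varepsilon^3nhf(x)\,|\psi(v_0)|,\qquad\sum\rho\,w_+\ge\frac{nhf(x)}{8}\cdot\frac{e^{-2}|\psi(v_0)|}{256\,C_1}.$$

Hence $\sum\rho\,w_-\le\eta\sum\rho\,w_+$, where $\eta=C_2\varepsilon^3$ and $C_2$ depends only on $p$.

Let $P$ be the value of (10) with $w_+$ in place of $w$. It is positive for large $nh$, since then at least $k$ design points lie outside $[-\varepsilon,\varepsilon]$. Expand the product in (10). A term with $i$ factors $w_-$ is at most $\eta^iP$ in absolute value. So (10) is at least $\{2-(1+\eta)^{D-1}\}P$, which is positive once $\varepsilon$ is small enough in terms of $p$.

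Lemma 4 now gives $E(\varepsilon h)\ge1$, and the theorem follows with $c_p=(1+1/\varepsilon)^{-D}$. ∎
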